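# INTERLACED ORDERINGS OF THE IMPROVED SYMMETRIC SOR METHOD FOR AUGMENTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the improved symmetric SOR (ISSOR) method when its sweeps alternate between $N$ blocks of primal unknowns and $N$ blocks of multipliers. The leading matrix $A$ and the Schur complement approximation $Q$ are assumed block diagonal and positive definite. We give a convergence interval valid in every such ordering, with the best possible universal constant. With suitable scaling and relaxation, $O(\sqrt\kappa\log 2N)$ iterations halve the error, where $\kappa$ is the preconditioned condition number of the Schur complement. The logarithm is necessary in the worst case. For a mixed Poisson model problem swept by lines, with $Q$ in a class of line preconditioners, the SOR-like method has convergence factor at least $1-O(h)$, the best ISSOR factor is $1-\Theta(h^{2/3})$, and the MSSOR method attains $1-\Omega(h^{1/2})$.

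2020 *Mathematics Subject Classification.* 65F10.

*Key words and phrases.* Augmented system, improved SSOR, MSSOR, ordering, triangular truncation.

## 1. Introduction

We are concerned with stationary iterations for

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}$$

with a symmetric positive definite (SPD) matrix $A$ of order $m$ and an $m\times n$ matrix $B$ of rank $n$. Weighted least squares, network problems and mixed discretizations all lead to such systems.

Methods of SOR type use an SPD matrix $Q$ in place of the missing diagonal block. They include the SOR-like method of Golub, Wu and Yuan [7] and its two-parameter generalization (GSOR) by Bai, Parlett and Wang [2]. A symmetric version was given by Darvishi and Hessari [5] and modified (MSSOR) by Wu, Huang and Zhao [17]. Salkuyeh, Shamsi and Sadeghi [14] obtained the ISSOR method from MSSOR by moving $\frac12A$ from one triangular part of the splitting to the other. In their first experiment SOR-like is the fastest, ISSOR is second and MSSOR is third.

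These papers use the *standard ordering*, in which all of $x$ precedes all of $y$. Let $\mu_0$ and $\mu_1$ be the smallest and largest eigenvalues of $Q^{-1}B^TA^{-1}B$, and put $\kappa=\mu_1/\mu_0$. In the standard ordering, each eigenvalue $\mu$ gives two eigenvalues of the iteration matrix through an equation $\lambda^2-(1+\beta-\alpha\mu)\lambda+\beta=0$. The methods differ only in $\alpha$ and $\beta$. Hence none has a convergence factor below the optimal GSOR factor [2]

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1.2}$$

See [8, 11] for equivalence results of this kind.

We ask what happens when the sweeps pass back and forth between $x$ and $y$, as a sweep across a grid does. Does the square root in (1.2) survive, and does the displaced term $\frac12A$ begin to matter? Suppose that $A$ and $Q$ are block diagonal, conformably with the ordering. We prove that the square root survives up to a sharp logarithmic factor. For a model problem we prove that both symmetric methods beat (1.2) by a power of the mesh size, and that the term $\frac12A$ changes this power.

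The closest earlier results concern other systems or other methods. For SPD systems it is classical that SSOR is sensitive to the ordering [18]; see also [1]. The logarithm comes from the triangular projection of Kwapień and Pełczyński [10]. Oswald [12] brought it into SOR theory for SPD systems, where the general estimates are linear in the condition number [12, 13]. Multi-block alternating iterations are studied in [3] for zero-sum games, with time averaging, and in [16] for monotone variational inequalities, with an extrapolation step.

Section 2 defines the method and treats its convergence. Section 3 deals with the relaxation parameter. The three methods are compared in Section 4, and Section 5 contains concluding remarks.

## 2. The interlaced ISSOR method

Throughout, $A=\operatorname{diag}(A_1,\dots,A_N)$ and $Q=\operatorname{diag}(Q_1,\dots,Q_N)$ are SPD, and the unknowns are ordered as

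$$x_1,\ y_1,\ x_2,\ y_2,\ \dots,\ x_N,\ y_N.\tag{2.1}$$

Empty blocks are allowed. Thus, if $A$ and $Q$ are diagonal, every permutation of the $m+n$ unknowns has this form. The standard ordering is the case $N=1$.

Write $B=B_1+B_2$, where $B_1$ retains the blocks $B_{ij}$ with $i\le j$. Let $\mathcal D=\operatorname{diag}(A,Q)$ and

$$\mathcal A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}=\mathcal D-\mathcal A_l-\mathcal A_u,$$

$$\mathcal A_l=\begin{pmatrix}-\frac\xi2A&-B_2\\B_1^T&\frac12Q\end{pmatrix},\qquad \mathcal A_u=\begin{pmatrix}\frac\xi2A&-B_1\\B_2^T&\frac12Q\end{pmatrix}.$$

In the ordering (2.1), $\mathcal A_l$ is block lower triangular and $\mathcal A_u$ is block upper triangular. For $0<\omega<2$ the SSOR iteration matrix is

$$\mathcal J_\omega=I-\omega(2-\omega)(\mathcal D-\omega\mathcal A_u)^{-1}\mathcal D(\mathcal D-\omega\mathcal A_l)^{-1}\mathcal A.$$

We call the method ISSOR if $\xi=1$ and MSSOR if $\xi=0$. For $N=1$ these are the methods of [14] and [17]. Put

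$$\tau=\frac{2\omega}{2-\omega},\qquad \tau_1=\frac{1+\xi}2\,\tau,\qquad \tau_2=\frac{1-\xi}2\,\tau.$$

**Algorithm 1: One interlaced iteration** (the latest values are always used)

1. For $i=1,\dots,N$, set
$$x_i\leftarrow x_i+\tfrac{\tau}{1+\tau_1}A_i^{-1}(b-Ax-By)_i,\quad\text{then}\quad y_i\leftarrow y_i+\tau Q_i^{-1}(B^Tx-q)_i.$$
2. For $i=N,\dots,1$, set
$$y_i\leftarrow y_i+\tau Q_i^{-1}(B^Tx-q)_i,\quad\text{then}\quad x_i\leftarrow x_i+\tfrac{\tau}{1+\tau_2}A_i^{-1}(b-Ax-By)_i.$$

All norms are Euclidean. Let

$$C_i=A^{-1/2}B_iQ^{-1/2},\qquad C=C_1+C_2,\qquad E_i=\tau C_i,\qquad E=\tau C,$$

$$\hat\mu=\max\{\|C_1\|^2,\|C_2\|^2\},\qquad t=\tau^2\hat\mu.$$

Note that $\|C\|^2=\mu_1$, and that $\hat\mu=\mu_1$ when $N=1$. We write $z^{(k)}$ for the $k$th error multiplied by $\mathcal D^{1/2}$, and partition vectors as $z=(u,v)$.

The first lemma is the alternate-triangular form of SSOR [15], which is also used for skew-Hermitian splittings in [9].

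**Lemma 1.** *Let*

$$G=\begin{pmatrix}(1+\tau_1\tau_2)I-E_2E_2^T&\tau_1E_1\\-\tau_2E_1^T&I-E_1^TE_1\end{pmatrix},\qquad K=\begin{pmatrix}\tau I&E\\-E^T&0\end{pmatrix}.$$

*Then*

$$\mathcal D^{1/2}\mathcal J_\omega\mathcal D^{-1/2}=(G+K)^{-1}(G-K),\qquad \det(G\pm K)=[(1\pm\tau_1)(1\pm\tau_2)]^m.$$

*If $\det G\le0$, then $\rho(\mathcal J_\omega)\ge1$. If $\det G\ne0$, the eigenvalues of $\mathcal J_\omega$ are $\lambda=(1+s)/(1-s)$, where*

$$(sG+K)z=0,\qquad z\ne0.\tag{2.2}$$

*In (2.2) we always have $s\neq0$.*

*Proof.* Set

$$R_1=\begin{pmatrix}\tau_1I&E_2\\-E_1^T&0\end{pmatrix},\qquad R_2=\begin{pmatrix}\tau_2I&E_1\\-E_2^T&0\end{pmatrix}.$$

Multiplication by $\mathcal D^{-1/2}$ on both sides turns $\mathcal D-\omega\mathcal A_l$, $\mathcal D-\omega\mathcal A_u$ and $\mathcal A$ into $\frac\omega\tau(I+R_1)$, $\frac\omega\tau(I+R_2)$ and $K/\tau$. Also $G\pm K=(I\pm R_1)(I\pm R_2)$, and these factors are triangular in the ordering (2.1). This gives both formulas.

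Next, $\det(I+\mathcal J_\omega)=2^{m+n}\det G/\det(G+K)$, and the left side is positive if $\rho(\mathcal J_\omega)<1$. The description of the eigenvalues follows from the first formula. Finally, $s\ne0$ because $K$ is nonsingular. □

For ISSOR we have $\tau_2=0$, so $G$ is block triangular. This allows a further reduction.

**Lemma 2.** *Let $\xi=1$ and $t<1$. Put $G_x=I-E_2E_2^T$, $G_y=I-E_1^TE_1$ and*

$$H=I+E_1G_y^{-1}E^T,\qquad \Gamma=\begin{pmatrix}G_x&0\\0&G_y\end{pmatrix},\qquad \tilde K=\begin{pmatrix}\tau H&E\\-E^T&0\end{pmatrix}.$$

*Then $(1-t)I\preceq\Gamma\preceq I$ and*

$$\Gamma(z^{(k+1)}-z^{(k)})=-\tilde K(z^{(k+1)}+z^{(k)}).\tag{2.3}$$

*Eq. (2.2) is equivalent to $(s\Gamma+\tilde K)z=0$, and implies*

$$(\operatorname{Re}s)\,z^*\Gamma z=-\tau\operatorname{Re}(u^*Hu).\tag{2.4}$$

*Moreover, for every $u$,*

$$\operatorname{Re}(u^*Hu)\ge\Big(1-\frac t{4(1-t)}\Big)\|u\|^2,\qquad \|H\|\le\frac{1+t}{1-t}.\tag{2.5}$$

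*Proof.* In both $G$ and $K$, subtract $\tau E_1G_y^{-1}$ times the second block row from the first. This produces $\Gamma$ and $\tilde K$, and (2.3) and (2.4) follow. The bounds follow from $\|E_i\|^2\le t$ and

$$\operatorname{Re}(u^*Hu)=\|u\|^2+\|G_y^{-1/2}(E_1+\tfrac12E_2)^Tu\|^2-\tfrac14\|G_y^{-1/2}E_2^Tu\|^2.\qquad\square$$

For $N=1$, Theorem 2 of [14] gives convergence for $0<\omega<2/(1+\sqrt{4\mu_1})$. Its counterpart for arbitrary orderings is as follows.

**Theorem 1.** *In every ordering (2.1), the ISSOR method converges if*

$$0<\omega<\frac2{1+\sqrt{(2+2\sqrt2)\,\hat\mu}},$$

*that is, if $0<t<t_*:=2\sqrt2-2$.*

*Proof.* Let $t<1$. In (2.2) we have $u\ne0$, since $u=0$ would give $Ev=0$ by Lemma 2. Hence (2.4) and (2.5) prove convergence for $t<4/5$. By continuity in $\omega$, it suffices to exclude eigenvalues of modulus one for $t<t_*$.

Suppose that (2.2) holds with $s=i\nu$, where we may take $\nu>0$. Write the eigenvector as $(u,-iv)$, and put

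$$w=1+\nu^2,\qquad \delta=\tau\nu,\qquad f=Hu,\qquad g=v+\nu E_2^Tu.$$

The eigenvalue equations are $i\nu G_xu+\tau f-iEv=0$ and $\nu G_yv=E^Tu$. They give

$$\begin{aligned}\nu E_1v&=f-u,&\qquad \nu E_1^Tf&=wv-g,\\ \nu E_2g&=wu-(1+i\delta)f,&\qquad \nu E_2^Tu&=g-v.\end{aligned}\tag{2.6}$$

By (2.4), $u^*f=i\eta$ with $\eta$ real. Evaluate each of $f^*E_1v$ and $u^*E_2g$ in two ways from (2.6). We find that $g^*v=\sigma-i\eta$ with $\sigma$ real, and

$$\|f\|^2=w\|v\|^2-\sigma,\qquad w\|u\|^2=\|g\|^2-\sigma-\delta\eta.\tag{2.7}$$

Let $\theta=\min\{\sqrt{1+\delta^2},\,w\}\ge1$. Taking norms in the left column of (2.6), we get

$$\|f\|^2+\|u\|^2\le t\nu^2\|v\|^2,\qquad w^2\|u\|^2+\theta^2\|f\|^2+2w\delta\eta\le t\nu^2\|g\|^2.$$

In particular $v\ne0$, so $X=\theta w\|v\|^2+\|g\|^2$ is positive. Add $\theta w$ times the first inequality to the second, and use (2.7) and $t<t_*$. With

$$T=\theta+1,\qquad \zeta=w-\theta\ge0,\qquad \varepsilon_*=1-t_*=(\sqrt2-1)^2,$$

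the result is

$$(T+\varepsilon_*\nu^2)X<T(\theta+w)\sigma-\zeta\delta\eta.$$

Now $\sigma^2+\eta^2\le\|g\|^2\|v\|^2\le X^2/(4\theta w)$. Also $\zeta^2\delta^2=\zeta^2(\theta^2-1)$ for either value of $\theta$. The Cauchy–Schwarz inequality therefore yields

$$4\theta w(T+\varepsilon_*\nu^2)^2<T^2(\theta+w)^2+\zeta^2(\theta^2-1)=4\theta wT^2+2\theta T\zeta^2,$$

which is equivalent to

$$2w\varepsilon_*\nu^2(2T+\varepsilon_*\nu^2)<T\zeta^2.$$

On the other hand, $\nu^2\ge\zeta$ and $2w\ge2\zeta+T$. By Cauchy–Schwarz again, the left side is at least

$$\varepsilon_*\zeta(2\zeta+T)(2T+\varepsilon_*\zeta)\ge\varepsilon_*(2+\sqrt{\varepsilon_*})^2\,T\zeta^2=T\zeta^2.$$

This contradiction proves the theorem. □

The constant cannot be improved when $N$ is unrestricted. From now on, $Z$ denotes the square matrix with ones on the first subdiagonal and zeros elsewhere.

**Theorem 2.** *For every $t\in(t_*,1)$ there are a system with diagonal $A$ and $Q$, an ordering, and a parameter with $\tau^2\hat\mu=t$, for which the ISSOR method diverges.*

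*Proof.* Let $c=1/\sqrt2$, $N=n+1$, $A=I$ and $Q=(\tau^2/t)I$. Take $x_j\in\mathbb R^2$, scalar blocks $y_1,\dots,y_n$, and

$$(By)_j=(y_j-cy_{j-1},\ cy_{j-1}),\qquad j=1,\dots,N,$$

where $y_0$ and $y_N$ are read as zero. Then $E_1$ and $E_2$ do not depend on $\tau$, and

$$E_1^TE_1=E_2^TE_2=tI,\qquad E_1^TE_2=-tcZ.$$

With $\varepsilon=1-t$ we have $G_y=\varepsilon I$ and $G_x^{-1}=I+E_2E_2^T/\varepsilon$. Hence $M=E^TG_x^{-1}E$ is an unreduced symmetric tridiagonal matrix. For real unit vectors $v$,

$$v^TMv=\text{const}+\frac{tc}\varepsilon\Big(\|v-Z^Tv\|^2+(1-tc)v_1^2\Big).$$

Let $v$ be a unit eigenvector for the smallest eigenvalue $\varepsilon\nu^2>0$ of $M$, and let $u=G_x^{-1}Ev$. Comparison with the constant vector gives $\|v-Z^Tv\|^2\le2/n$. Put $\gamma=1+t(1-c)/\varepsilon$. As $n\to\infty$,

$$u=E_1v+\gamma E_2v+o(1),\qquad \nu^2=\gamma^2-1+o(1).$$

Consequently $u^THu=\|u\|^2+\nu^2u^TE_1v$ tends to

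$$t\big[1+\gamma^2-2c\gamma+(\gamma^2-1)(1-c\gamma)\big]=-tc\gamma(\gamma^2-2\sqrt2\gamma+1).$$

Since $t>t_*$ means $\gamma>1+\sqrt2$, we can fix $n$ with $u^THu<0$.

At $\tau=0$ the matrix $-\Gamma^{-1}\tilde K$ is similar to a skew-symmetric matrix, and has the eigenvalue $i\nu$ with eigenvector $(u,-i\nu v)$. This eigenvalue is simple, because the eigenvalues of $M$ are simple. So the eigenpair depends continuously on $\tau$. By (2.4), $\operatorname{Re}s>0$ for small $\tau>0$, and then $|\lambda|>1$. □

## 3. Choice of the relaxation parameter

The next theorem bounds the error at every step. Its assumption $\mu_0\ge\frac12$ is that of [14, Theorem 3], and can be arranged by scaling $Q$. The cross term in the proof is a standard device from hypocoercivity [6].

**Theorem 3.** *Suppose that $\mu_0\ge\frac12$, $\tau\le\frac12$ and $\tau^2\hat\mu\le\frac14$. Then, in every ordering (2.1), the ISSOR errors satisfy*

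$$\|z^{(k)}\|\le2e^{-k\tau/50}\|z^{(0)}\|,\qquad k\ge0.$$

*Proof.* Let $C^+=(C^TC)^{-1}C^T$, so that $\|C^+\|\le\sqrt2$. Define

$$\|z\|_\Gamma^2=z^T\Gamma z,\qquad \Phi(z)=v^TG_yC^+G_xu,\qquad \Psi(z)=\|z\|_\Gamma^2+\tfrac25\Phi(z).$$

Since $|\Phi(z)|\le\|z\|_\Gamma^2/\sqrt2$, we have

$$0.7\|z\|_\Gamma^2\le\Psi(z)\le1.3\|z\|_\Gamma^2.\tag{3.1}$$

Let $\Delta$ denote the change from step $k$ to step $k+1$. Put $\bar z=(\bar u,\bar v)=z^{(k+1)}+z^{(k)}$, $U=\|\bar u\|^2$ and $V=\bar v^TG_y\bar v$. By (2.3) and (2.5),

$$\Delta\|z\|_\Gamma^2=-\tau\bar u^TH\bar u\le-\tfrac{11}{12}\tau U.$$

Moreover, $\|H\|\le\frac53$ and $CC^+$ is an orthogonal projection, so

$$\begin{aligned}\Delta\Phi&=\tfrac\tau2\big(-V-\bar v^TG_yC^+H\bar u+\bar u^TCC^+G_x\bar u\big)\\&\le\tfrac\tau2\big(-V+\tfrac53\sqrt{2UV}+U\big)\le\tau\big(\tfrac{17}9U-\tfrac14V\big).\end{aligned}$$

Therefore $\Delta\Psi\le-\frac\tau{10}(U+V)\le-\frac\tau{10}\|\bar z\|_\Gamma^2$.

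We also have $\|\tilde K\|\le\frac{11}6$ and $\Gamma\succeq\frac34I$. Hence $\|\Delta z\|_\Gamma^2\le6\|\bar z\|_\Gamma^2$ by (2.3). The parallelogram law and (3.1) give

$$\Psi(z^{(k+1)})+\Psi(z^{(k)})\le1.3\cdot\tfrac72\|\bar z\|_\Gamma^2\le5\|\bar z\|_\Gamma^2.$$

It follows that

$$\Psi(z^{(k+1)})\le\frac{1-\tau/50}{1+\tau/50}\,\Psi(z^{(k)})\le e^{-\tau/25}\,\Psi(z^{(k)}).$$

Now use (3.1) and $\frac34I\preceq\Gamma\preceq I$. □

**Corollary 1.** *Scale $Q$ so that $\mu_0=1$. Let $L=1+\lceil\log_2N\rceil$ and $\omega=2/(1+4L\sqrt\kappa)$. Then, in every ordering (2.1), the ISSOR errors satisfy*

$$\|z^{(k)}\|\le2\exp\Big(-\frac k{100L\sqrt\kappa}\Big)\|z^{(0)}\|.$$

*If $A$ and $Q$ are diagonal and each row of $B$ has at most $r$ nonzero entries, one may take $L=\sqrt r$ instead.*

*Proof.* Here $\tau=1/(2L\sqrt\kappa)$, so it suffices to show that $\|C_i\|\le L\|C\|$. We use the bisection argument of [10, 12]. Repeated halving of the block indices writes $C_2$ as a sum of $\lceil\log_2N\rceil$ matrices. Each consists of submatrices of $C$ in disjoint rows and columns, and so has norm at most $\|C\|$. The bound for $C_1=C-C_2$ follows.

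In the sparse case, $\|C_iv\|^2\le r\sum_{j,l}c_{jl}^2v_l^2\le r\|C\|^2\|v\|^2$. □

No choice of the parameter and of the scale of $Q$ removes the logarithm.

**Theorem 4.** *For all $N\ge2$ and $\kappa\ge4$ there is a system in an ordering (2.1), with $A=I$ and $\operatorname{cond}(B^TB)=\kappa$, for which the ISSOR method satisfies*

$$\rho(\mathcal J_\omega)\ge1-\frac{4\pi}{\sqrt\kappa\,\ln N}$$

*for every $\omega\in(0,2)$ and every $Q=\alpha I$ with $\alpha>0$.*

*Proof.* Let $T$ be the $N\times N$ matrix with entries $1/(\pi(j-i+\frac12))$. It is a Toeplitz matrix whose symbol has modulus one, so $\|T\|\le1$. Let $T_1$ be its upper triangular part, including the diagonal, and let $T_2=T-T_1$. The constant vector gives

$$\sigma_1:=\|T_1\|\ge\frac1{\pi N}\sum_{l=0}^{N-1}\frac{N-l}{l+\frac12}\ge\frac{\ln N}\pi.$$

The matrix $T_1^TT_1$ has positive entries, and $\|T_2\|^2$ is the spectral radius of its leading principal submatrix of order $N-1$. Let $\sigma'$ be the larger of $\|T_2\|$ and the second singular value of $T_1$. Perron's theorem gives $\sigma'<\sigma_1$.

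The open intervals $I_r=(1+r^2\sigma'^2,\ 1+r^2\sigma_1^2)$, $0<r\le1$, cover $(1,1+\sigma_1^2)$. Choose finitely many that cover the possibly empty interval $[4,\sigma_1^2]$. For each chosen $r$, form a system with

$$B^{(r)}=\begin{pmatrix}I\\rT\end{pmatrix}.$$

Assign the rows of $I$ to $x_1$, row $i$ of $rT$ to $x_i$, and column $j$ to $y_j$. Take the direct sum of these systems and of two scalar systems with $B=2$ and $B=2/\sqrt\kappa$, the latter two placed in $x_1,y_1$. The singular values of each $B^{(r)}$ lie in $[1,\sqrt2]$, so $\operatorname{cond}(B^TB)=\kappa$.

Suppose that the method converges, and write $E=\beta B$ with $\beta=\tau/\sqrt\alpha$. By Lemma 1, $\det G=\det G_x\det G_y$ is positive for every summand. The first scalar system gives $\beta^{-2}>4$.

If $\beta^{-2}\in I_r$ for a chosen $r$, then for that summand $G_x$ is positive definite, while $G_y$ is nonsingular with exactly one negative eigenvalue. This is impossible, and hence $\beta<1/\sigma_1$.

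For the second scalar system,

$$\det(I-\mathcal J_\omega)=\frac{4\det K}{1+\tau}\le\frac{16\beta^2}\kappa.$$

So one of its two eigenvalues is within $4\beta/\sqrt\kappa$ of $1$. □

## 4. Comparison for a model problem

In this section we take $A=I$ and, up to a scalar factor, the matrix $B$ of [14, Example 1]:

$$B=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix},\qquad F=I-Z\in\mathbb R^{N\times N},\qquad N\ge4.$$

This is a mixed form of the Poisson equation on a square. The smallest singular value of $F$ is

$$h=2\sin\frac\pi{4N+2},\qquad \frac2{2N+1}\le h<\frac12,$$

and it serves as the mesh size.

In the *line ordering*, $y_j\in\mathbb R^N$ belongs to the $j$th grid line and $x_j\in\mathbb R^{2N}$, with

$$(By)_j=(y_j-y_{j-1},\ Fy_j),\qquad y_0=0.$$

We call $Q$ *admissible* if $Q=I\otimes Q_0$, where $Q_0$ is SPD and commutes with $F^TF$. An example is the tridiagonal choice

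$$Q_0=\tau^2\big[(1+\gamma)I+(1+\gamma^{-1})F^TF\big],\qquad\gamma>0,\tag{4.1}$$

for which an iteration costs $O(N^2)$ operations. Tuned tridiagonal line blocks are also used in tangential decompositions of the scalar Poisson matrix [4], and faster Poisson solvers are well known. Our purpose is to separate the three methods of [14].

By GSOR we mean the forward sweep alone, with arbitrary factors $\omega_x,\omega_y>0$ in its two updates. SOR-like is the case $\omega_x=\omega_y$.

**Theorem 5.** *For this model problem the following statements hold.*

*(i) In the line ordering, GSOR has spectral radius at least $1-3h$ for all parameters and all admissible $Q$. In the standard ordering the same bound holds for GSOR, ISSOR and MSSOR.*

*(ii) In the line ordering, with (4.1) and the parameters of Table 1, ISSOR and MSSOR satisfy $\rho(\mathcal J_\omega)\le1-\tau/90$.*

*(iii) In the line ordering, ISSOR satisfies $\rho(\mathcal J_\omega)\ge1-60h^{2/3}$ for all $\omega\in(0,2)$ and all admissible $Q$.*

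Table 1: Parameters for the line ordering.

| Method | $\tau$ | $\gamma$ | Upper bound for $\rho(\mathcal J_\omega)$ |
|---|---|---|---|
| ISSOR | $h^{2/3}$ | $h^{2/3}$ | $1-h^{2/3}/90$ |
| MSSOR | $h^{1/2}$ | $h$ | $1-h^{1/2}/90$ |

*Proof.* Apply the singular value decomposition of $F$ within each line. For admissible $Q$ the iteration splits into subsystems, one for each singular value $d\ge h$ of $F$. Write $\tau^2/\beta^2$, with $\beta>0$, for the corresponding eigenvalue of $Q_0$, and put $\sigma=\beta d$. The subsystem has order $3N$, and

$$E_1=\begin{pmatrix}\beta I\\\sigma I\end{pmatrix},\qquad E_2=\begin{pmatrix}-\beta Z\\0\end{pmatrix},\qquad I-E_1^TE_1=\varepsilon I,\qquad \varepsilon=1-\beta^2-\sigma^2.$$

(i) For $d=h$ we have $E^TE=\beta^2(F^TF+h^2I)$. Hence $\kappa\ge1/(2h^2)$, and (1.2) is at least $1-3h$. This settles the standard ordering.

In the line ordering, the GSOR eigenvalue equations are

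$$(\lambda-1+\omega_x)x+\omega_x(B_1+\lambda B_2)y=0,\qquad (\lambda-1)Qy=\omega_y(\lambda B_1+B_2)^Tx.$$

Here $B_1$ is block diagonal and $B_2$ occupies the first block subdiagonal. For $\lambda\ne0$, Young's substitution [18] $x_j=\lambda^j\tilde x_j$, $y_j=\lambda^j\tilde y_j$ turns these into the equations for the standard ordering.

(ii) In both rows of Table 1, $\gamma\tau^2=h^2$ and $\tau^2\le\gamma\le1$. By (4.1),

$$\beta^{-2}=1+d^2+\gamma+d^2/\gamma,\qquad \varepsilon=\beta^2(\gamma+d^2/\gamma).$$

Therefore

$$\varepsilon\ge2\beta\sigma,\qquad \varepsilon\ge\frac\gamma2\ge\frac{\tau^2}2,\qquad \tau^2\varepsilon\le2\sigma^2,\qquad \sigma\ge\frac{\tau^2}2.\tag{4.2}$$

The Schur complement of $\varepsilon I$ in $G$ is positive definite, so $\det G\ne0$. With $G_{11}$ the leading block of $G$, Eq. (2.2) reads

$$(sG_{11}+\tau I)u+(E+s\tau_1E_1)v=0,\qquad s\varepsilon v=(E+s\tau_2E_1)^Tu.\tag{4.3}$$

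Thus $u\ne0$, and we take $\|u\|=1$. Eliminating $v$ and multiplying by $u^*$ gives $a_2s^2+a_1s+a_0=0$, where

$$a_2=\varepsilon\big(1+\tau_1\tau_2-\|E_2^Tu\|^2\big)+\tau_1\tau_2\|E_1^Tu\|^2,$$

$$a_1=\tau_1\delta+\tau_2\bar\delta,\qquad \delta=\varepsilon+u^*E_1E^Tu,\qquad a_0=\|E^Tu\|^2.$$

Let $R=\operatorname{Re}\delta$. The real part of $a_2s+a_1+a_0/s=0$ yields

$$\frac{1-|\lambda|^2}{1+|\lambda|^2}=\frac{-2\operatorname{Re}s}{1+|s|^2}=\frac{2\tau R}{a_2+a_0+a_2|s|^2+a_0/|s|^2}.\tag{4.4}$$

We bound each term of the denominator by a multiple of $R$. Writing $u=(u',u'')$, we have

$$\|E_2^Tu\|^2\le\beta^2\|u'\|^2\le\|\beta u'+\sigma u''\|^2+\beta\sigma\le\|E_1^Tu\|^2+\varepsilon/2.\tag{4.5}$$

Consequently

$$R=\varepsilon+\tfrac12\big(a_0+\|E_1^Tu\|^2-\|E_2^Tu\|^2\big)\ge\tfrac12(\varepsilon+a_0).$$

So $a_0\le2R$ and $\varepsilon^2\le a_2\le\varepsilon+\tau^2/4\le\frac32\varepsilon\le3R$. Also $|a_1|\le\tau(\varepsilon+\sqrt{a_0})$.

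For ISSOR, $|a_1|^2\le4\tau^2R$ and $a_2\ge\gamma^2/4=\tau^2/4$. For MSSOR, $a_1=\tau R$, and (4.5) gives $R\le2(\varepsilon+\|E_1^Tu\|^2)\le8a_2/\tau^2$. In both cases $|a_1|^2\le16a_2R$. From $a_2|s|^2\le|a_1||s|+a_0$ we get

$$a_2|s|^2\le|a_1|^2/a_2+2a_0\le20R.$$

If $|s|\ge\tau/4$, the quadratic equation gives $a_0/|s|^2\le a_2+4\varepsilon+\tau\sqrt{a_0}/|s|$. Hence $a_0/|s|^2\le2a_2+8\varepsilon+\tau^2\le13\varepsilon$.

If $|s|<\tau/4$, then (4.2) and the first equation of (4.3) give

$$\sigma\|v\|\le\|Ev\|\le2|s|+\tau+\tau|s|\|v\|\le\tfrac32\tau+\tfrac12\sigma\|v\|.$$

Thus $\|v\|\le3\tau/\sigma$. The second equation of (4.3) now gives $\sqrt{a_0}/|s|\le\varepsilon\|v\|+\tau\le4\sqrt{2\varepsilon}$.

In either case $a_0/|s|^2\le32\varepsilon\le64R$. By (4.4), $1-|\lambda|^2\ge2\tau/89$, which proves (ii).

(iii) Suppose that $\rho(\mathcal J_\omega)=1-r$ with $r>0$, and restrict all matrices to the subsystem with $d=h$. There $G_x$ is diagonal. Its entries in positions $2,\dots,N$ equal $g=1-\beta^2=\varepsilon+\sigma^2$, and the others equal $1$.

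By Lemma 1, $\det G=\varepsilon^Ng^{N-1}>0$. Since $\varepsilon<g$, this forces $0<g<1$. Hence $\sigma<h$ and $\varepsilon>-h^2$. Lemma 1 also gives

$$\Big|\frac{1-\tau}{1+\tau}\Big|^{2N}=|\det\mathcal J_\omega|\le(1-r)^{3N},\qquad r^{3N}\le|\det(I+\mathcal J_\omega)|\le(8|\varepsilon|)^N.$$

The first inequality implies $r\le2\tau$. If $\varepsilon\le h^2$, the second gives $r\le2h^{2/3}$ and we are done. So assume $\varepsilon>h^2$. Then $g\le2\varepsilon$ and Lemma 2 applies.

The diagonal entries of $H$ are positive, and the first $N$ equal $(1-\sigma^2)/\varepsilon\ge1/(2\varepsilon)$. Each of the $3N$ eigenvalues $s$ satisfies $|s|\le2/r$. Therefore

$$\frac{6N}r\ge\operatorname{tr}(\Gamma^{-1}\tilde K)=\tau\operatorname{tr}(G_x^{-1}H)\ge\frac{\tau(N-1)}{4\varepsilon^2}.$$

We have shown that

$$r\le2\tau,\qquad r\tau\le32\varepsilon^2.\tag{4.6}$$

Let $s_0=r/128$ and $\chi=\tau s_0$. By (4.6), $s_0\le\tau/2$ and $\chi\le\varepsilon/4$. For $-s_0\le s\le0$ we have $(1+s)/(1-s)>1-r$, so $sG+K$ is nonsingular. Its leading block is a positive diagonal matrix, with Schur complement

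$$S(s)=\Big(s\varepsilon+\sigma^2\frac{1+\tau s}{s+\tau}\Big)I+\beta^2(I-Z^T)\Lambda^{-1}\big((1+\tau s)I-Z\big),$$

where $\Lambda=\operatorname{diag}(s+\tau,\,sg+\tau,\dots,sg+\tau)$.

This matrix is tridiagonal with negative off-diagonal entries. It is therefore diagonally similar to a symmetric matrix that depends continuously on $s$. That matrix is positive definite at $s=0$ and is never singular on $[-s_0,0]$. So it is positive definite at $s=-s_0$.

Its principal submatrix with indices $2,\dots,N-1$ is Toeplitz. With $\phi=\pi/(N-1)<5h$, positivity of the smallest eigenvalue of this submatrix reads

$$0<-s_0\varepsilon+\sigma^2\frac{1-\chi}{\tau-s_0}+\frac{\beta^2}{\tau-s_0g}\Big(2-\chi-2\sqrt{1-\chi}\,\cos\phi\Big).$$

The last bracket is at most $\chi^2+\phi^2$. Hence $\chi\varepsilon<2(h^2+\chi^2+\phi^2)$. Since $\chi\le\varepsilon/4$, we obtain $\chi\varepsilon<104h^2$.

Finally, (4.6) gives $\tau\ge r/2$ and $\varepsilon\ge r/8$, so $\chi\varepsilon\ge r^3/2048$. Thus $r^3<212992\,h^2<60^3h^2$. □

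For sufficiently small $h$, then, the optimally tuned methods in the line ordering rank as MSSOR, ISSOR, SOR-like. This reverses the order observed for the Stokes problem of [14, Example 1] in the standard ordering.

## 5. Conclusion

We have extended the theory of the ISSOR method to all interlaced orderings for which $A$ and $Q$ are block diagonal and SPD. The constant in the convergence interval is sharp, and the square-root acceleration persists up to a logarithmic factor that is necessary in the worst case. For the model problem, the symmetric sweeps break the bound (1.2), and the way in which $A$ is shared between the two sweeps changes the order of convergence.

Theorem 5 concerns spectral radii for a single model, and its constants have not been optimized. We have not proved that the exponent $\frac12$ is optimal for MSSOR. Interlaced sweeps for matrices $A$ that are not block diagonal also remain to be studied.
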